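# How Much of a Performance Profile Must Be Predicted for Algorithm Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a scheduler that spends $T$ unit-time runs of randomized algorithms on $N$ problem instances, and is paid the sum over instances of the best score found. It sees the score of each run, but knows each score distribution only through $d$ exactly predicted numbers that depend continuously on it. How large must $d$ be to compete with an optimal policy that knows the distributions?

Let $R=\min(N,T)$. When the number of algorithms is unrestricted, we show that the best worst-case ratio is $\Theta(R^{1/(2d)})$. For every fixed ratio $\gamma>1$, we show that $(1+o(1))\ln R/(2\operatorname{arcosh}\gamma)$ numbers are necessary and sufficient as $R\to\infty$. Small portfolios behave differently. With $M$ algorithms, one suitably chosen number gives ratio $O(\sqrt M\log^3 2T)$, and the exponent of $M$ is optimal. In contrast, even with a single algorithm, the ratio is polynomial in $R$ if that number is the expected score, or if the scheduler ignores the scores it sees.

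## 1 Introduction

Algorithm selectors usually predict how well each algorithm will do, and then decide what to run. Shperberg, Shimony, and Yehezkel (2019) studied the second step in the MaxScore problem. There, several agents (algorithms) may be run repeatedly on several levels (instances) under one time limit, and only the best score on each level counts.

An earlier selector for Angry Birds predicted expected scores (Stephenson and Renz 2017). Shperberg et al. showed that these do not suffice, and suggested that the entire score distribution might have to be predicted. They also found experimentally that revising a prediction with the scores seen during play helps.

There is much room between one expectation and an entire distribution. This paper asks how many numbers per (agent, level) pair are needed, which numbers they should be, and how far observed scores can replace them. We work with unit runtimes and i.i.d. scores, and we assume that the predictions are exact, so that any loss is due to what was left unpredicted.

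After stating the problem (Section 2), we treat portfolios of unrestricted size (Section 3). We find the best ratio up to a constant factor for every $d$, and the number of predictions needed for a given ratio up to a factor $1+o(1)$. We then turn to small portfolios (Section 4). Here a single number, compared with the observed scores, warns the scheduler of high scores that it has not yet seen. Section 5 discusses related work, and the proofs of the theorems are in the appendices.

## 2 Formal Problem Statement

A problem consists of at most $N$ levels, at most $M$ agents, and a budget of $T$ runs. Each pair $(a,l)$ of an agent and a level has a *profile*: a distribution on $[0,\infty)$ with finite mean. Running a pair reveals an independent draw from its profile, and pairs may be run repeatedly. The final score is the sum over levels of the best draw, with 0 for an unplayed level. Throughout, $R=\min(N,T)$.

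With known profiles, the optimal expected score is $OPT=V_T(0)$, where

$$V_0(x)=\sum_l x_l,\qquad V_t(x)=\max_{a,l}E\,V_{t-1}(x\vee X_{a,l}e_l).\tag{1}$$

Here $x$ is the vector of current best scores, $X_{a,l}$ is a draw for $(a,l)$, $e_l$ is a unit vector, and $\vee$ is the coordinatewise maximum.

### Prediction Models

A *$d$-summary* is a map $\sigma$ from profiles to $\mathbb R^d$. It may depend on $N,T,M$, and it is applied to every pair. We require only that, for every $k$, the value $\sigma(\sum_{i\le k}p_i\delta_{v_i})$ be continuous in the probabilities $p_i$ and the scores $v_i$. Moments, expectations of continuous functions, and expected maxima of several draws all meet this requirement. Without some such condition, one real number could encode a whole profile.

A *scheduler* receives the summaries of all pairs, and chooses each run after seeing the earlier scores. It may be randomized, and its computation is not charged. A *linear* scheduler must choose all its runs in advance.

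The *loss* of a summary and a scheduler is the supremum, over problems with $OPT>0$, of $OPT$ divided by the scheduler's expected score. Let $\lambda_d(N,T,M)$ be the infimum of the loss over all $d$-summaries and schedulers. We write $M=\infty$ when any finite number of agents is allowed.

### Basic Bounds

Write a draw as $X=g(\omega)$, where $g$ is nonincreasing and the *label* $\omega$ is uniform on $(0,1]$. By (1), showing a policy the labels of past runs does not increase $OPT$. Define the expected improvement over a score $x\ge0$ and, for real $n\ge1$, the mean of the top $1/n$ of the profile:

$$C(x)=E(X-x)^+,\qquad K(n)=n\int_0^{1/n}g.$$

The function $K(n)$ is nondecreasing, and $K(n)/n$ is nonincreasing. We use the standard identities (Rockafellar and Uryasev 2000)

$$K(n)=\min_{x\ge0}\,[x+nC(x)],\qquad C(x)=\max_{0\le q\le1}\Big[\int_0^q g-qx\Big].\tag{2}$$

The minimum is attained at any $x$ with $\Pr(X>x)\le1/n\le\Pr(X\ge x)$. Call a run *$n$-lucky* if its label is at most $1/n$.

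**Lemma 1.**

*(a) For any thresholds $x_l\ge0$, a policy that runs each pair $t_{a,l}$ times in expectation has expected score at most $\sum_lx_l+\sum_{a,l}t_{a,l}C_{a,l}(x_l)$. In particular, the best of $n$ draws has mean at most $K(n)$.*

*(b) Let $F$ count the runs of a pair that are not preceded by an $n$-lucky run of that pair. The pair's best score has mean at least $E[F]\,K(n)/n$.*

*(c) If each of $m\le T$ levels has an agent with profile $P$, then $OPT\ge(m-\sqrt m/2)\,K_P(T/m)$.*

Proof: (a) The best score on $l$ is at most $x_l$ plus the sum of $(X-x_l)^+$ over the runs on $l$.

(b) The best score is at least that of the first lucky run. Each run counted by $F$ contributes $\int_0^{1/n}g$ to the latter in expectation.

(c) Play each of these levels in turn until it has a $(T/m)$-lucky run. This completes $\min(m,B)$ levels, where $B\sim\mathrm{Bin}(T,m/T)$, and each lucky score has conditional mean $K_P(T/m)$. Finally, $E(m-B)^+=\frac12E|B-m|\le\sqrt m/2$. □

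## 3 Analysis: Large Portfolios

With no bound on the number of agents, we obtain nearly matching bounds (see Appendix A for the proof).

**Theorem 1.** *Let $\lambda_d=\lambda_d(N,T,\infty)$, with $d\ge1$.*

*(a) For every integer $m$ with $1\le m\le R$,*

$$\lambda_d\ \ge\ \frac{2m-\sqrt m}{2m+1}\,\cosh\frac{\ln(R/m)}{2d}.$$

*(b) If $0<\varepsilon<1$ and $h>0$ satisfy $e^{2(d-1)h}\sinh^2h\ge2R/\varepsilon^3$, then*

$$\lambda_d\ \le\ \frac{\cosh h}{(1-\varepsilon)^2}.$$

**Corollary 1.** *For all $d,N,T\ge1$,*

$$\tfrac16R^{1/(2d)}\le\lambda_d(N,T,\infty)\le19R^{1/(2d)}.$$

*For fixed $\gamma>1$ and $R\to\infty$, the least $d$ with $\lambda_d(N,T,\infty)\le\gamma$ is*

$$(1+o(1))\,\frac{\ln R}{2\operatorname{arcosh}\gamma}.$$

Proof: For the first claim, take $m=1$ in (a), and $\varepsilon=1/2$, $e^h=9R^{1/(2d)}$ in (b). For the second, take $m=\lceil\ln R\rceil$ in (a). In (b), fix any $h<\operatorname{arcosh}\gamma$ and a small enough $\varepsilon$. Then $d=\ln R/(2h)+O(1)$ suffices. □

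For example, to secure 80% of the optimum, one asymptotically needs one more number each time $R$ is multiplied by four.

### Approximation Algorithm

The summary behind Theorem 1(b) is explicit. Put

$$r=\lfloor\varepsilon T/N\rfloor,\quad n_-=\max(1,\varepsilon r),\quad n_+=T/\varepsilon,\quad t_j=n_-e^{2(j-1)h}\sinh h.$$

For $j=1,\dots,d$, predict

$$\sigma_j=\min_{x\ge0}\sqrt{x^2+t_j^2\,C(x)^2}.\tag{3}$$

This is the first identity of (2) with a Euclidean norm in place of the sum. It is Lipschitz in $C$ under the supremum norm, and hence is a valid summary. From these numbers the scheduler computes

$$\hat K(n)=\min_j\sigma_j\sqrt{1+n^2/t_j^2},\qquad C^*(x)=\max_{n_-\le n\le n_+}\frac1n\Big(\frac{\hat K(n)}{\cosh h}-x\Big)^+.\tag{4}$$

The function $C^*$ is convex, nonincreasing, 1-Lipschitz and eventually zero. It is therefore the expected improvement curve of a bounded *surrogate* profile. The scheduler solves (1) for the surrogates, and applies the resulting policy to the scores it actually sees.

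Solving (1) is expensive, but the expected improvement greedy rule can be run on $C^*$ instead, at an extra factor of $e/(e-1)$. To see this, let $OPT^*$ be the optimum for the surrogates. By Lemma 1(a), in every state $x$ some pair has $C^*(x_l)\ge(OPT^*-\sum_lx_l)/T$. Appendix A shows that $C\ge C^*$, so greedy gains at least this much per run in expectation. It thus earns at least $(1-1/e)OPT^*$, by the usual greedy recurrence (see Asadpour and Nazerzadeh 2016).

## 4 Analysis: Small Portfolios

The lower bound above hides one good agent among many that have the same summary. With few agents, the scheduler can afford to test them. Testing alone cannot reveal a score so rare that it has not yet appeared, so the prediction must tell the scheduler whether such a score is worth waiting for.

A natural attempt is to predict the mean and subtract the sample mean. However, suppose that typical scores are 0 or 1. After $n$ runs, an unseen tail matters once it contributes about $1/n$ to the mean, while the sampling error is about $1/\sqrt n$. We use square roots to bring the errors down to the scale of the signal.

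### A One-Number Algorithm

Let $L=\lfloor\log_2T\rfloor+1$ and $U_k=K(2^k)/2^k$. The predicted number is

$$\Phi=\sum_{k=0}^{L-1}\sqrt{U_k}.\tag{5}$$

It is a valid summary by (2). With $s=\lceil\sqrt M\rceil$, the scheduler works as follows.

1. Split the agents into at most $s$ groups of size at most $s$. Independently for each level and each group, keep one uniformly random agent of the group.
2. Play each kept pair in stages $k=0,\dots,L-1$, where stage $k$ consists of $2^k$ runs. The pair's initial index is $J_0=\Phi$.
3. After stage $k\le L-2$, for each $j\le k$, let $\hat U_j$ be $2^{-k}$ times the sum of the $2^{k-j}$ largest scores of that stage. The pair's new index is

$$J_{k+1}=\max\Big\{\Phi-\sum_{j\le k}\sqrt{\hat U_j},\ \ L^{3/2}\sqrt{\hat U_k}\Big\}.$$

4. Always play the next stage of a kept pair with the largest index, and stop after $T$ runs.

The stages of one pair contain $2^L-1\ge T$ runs, so they are not exhausted early. Appendix B proves the following.

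**Theorem 2.** *This scheduler has loss at most $2^{17}\lceil\sqrt M\rceil L^3$. Hence $\lambda_1(N,T,M)=O(\sqrt M\log^32T)$ for every $N$.*

For $N\ge T$, the loss of one number thus drops from $\Theta(\sqrt T)$ for unrestricted portfolios to $O(\log^3T)$ for portfolios of bounded size.

### Lower Bounds: Restricted Versions

No other single number has a better exponent of $M$.

**Theorem 3.** *If $M\ge2$, and $k\ge1$ is an integer with $M^{k/2}\le R$, then*

$$\lambda_1(N,T,M)\ge\tfrac1{12}M^{k/(2k+2)}.$$

The reason is that one number ranks the profiles, whereas the preferences that a scheduler needs contain a cycle. Theorems 2 and 3 together give $\lambda_1=M^{1/2\pm o(1)}$ when $(\log T)^{\omega(1)}\le M\le R^{o(1)}$.

Theorem 2 depends both on observing the scores and on predicting something other than the mean.

**Theorem 4.** *Suppose that there is only one agent.*

*(a) With any $d$-summary, every linear scheduler has loss at least $\frac1{14}R^{1/(4d+1)}$.*

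*(b) With the expected score as the summary, every scheduler has loss at least $\frac14\min(N,\lfloor T^{1/5}\rfloor)$.*

Both theorems are proved in Appendix C.

## 5 Discussion

We have shown that, with unit runtimes, a MaxScore scheduler can approximate the optimum without the entire score distribution. For unrestricted portfolios, the numbers (3) achieve any fixed loss above 1 with asymptotically the fewest predictions. For small portfolios, observation replaces most of the prediction if a polylogarithmic loss is acceptable.

The closest earlier work concerns *test scores*. Kleinberg and Raghu (2018) showed that one statistic per candidate suffices to choose a team whose expected maximum is within a constant factor of the best. Sekar, Vojnović, and Yun (2021) extended this to a class of submodular objectives. For several teams of prescribed sizes at most $k$, they obtained an $O(\log k)$ ratio from up to $k$ scores per candidate and team. Lee, Vojnović, and Yun (2020) treated budget constraints. Vojnović and Wang (2022) gave constant-factor sketches with $O(k\log k)$ support points per distribution.

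Those papers cover more objectives than we do, but they select sets non-adaptively and without repetition. For sums of maxima with repetition, Theorem 1 handles ratios arbitrarily close to 1 against the adaptive optimum, with a matching lower bound for all continuous summaries. We know of no earlier counterpart of Theorem 2. A recent preprint (*Allocating Restarts Across Instances*, 2026) also shares restarts among instances, and measures the value of a different kind of information, namely each instance's optimal value.

Several of our tools are borrowed. Applying the Borsuk–Ulam theorem to continuous encodings is the method of nonlinear widths (DeVore, Howard, and Micchelli 1989). Formula (3) is analogous to the quadratic $K$-functional of interpolation theory (Bergh and Löfström 1976), and the factor $\cosh h$ arises as in the Kantorovich inequality. Discarding low scores and averaging the extreme tail appears in (Mehta et al. 2020; Vojnović and Wang 2022). Optimistic indices are standard for bandits, and the proof of Theorem 4(b) uses the change-of-measure argument of Auer et al. (2002).

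Our upper bounds are proved only for unit runtimes and exact predictions, and we have not tested them experimentally. Prediction errors are a particular concern for $\Phi$, since the index subtracts nearly equal quantities. We also leave open the trade-off for $d\ge2$ with a bounded portfolio, and whether the logarithmic factors in Theorem 2 can be removed.

## Appendix A: Proof of Theorem 1

### Lower Bound

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^d$ to $\mathbb R^d$ takes equal values at some two antipodal points.

**Lemma 2.** *Let $b>1$, $\gamma=(b+1/b)/2$ and $n_0\ge1$. For $0\le j\le d$, put $n_j=n_0b^{2j}$ and $x_j=b^j$. For every $d$-summary there are finitely supported profiles $P,Q$ with equal summaries, and an index $j$, such that*

$$C_Q(x_j)=x_j/n_j,\qquad C_P(x_j)=(2\gamma-1)x_j/n_j,\qquad K_P(n_j)=2\gamma x_j.$$

Proof: For $y\in[1,2\gamma-1]^{d+1}$, put $c_j=y_jx_j/n_j$. Add $x_{d+1}=2\gamma x_d$ and $c_{d+1}=0$, and let $q_j=(c_j-c_{j+1})/(x_{j+1}-x_j)$. Since $2\gamma-1=b+1/b-1$,

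$$q_j=\frac{y_j-y_{j+1}/b}{(b-1)n_j}\in\Big[\frac1{n_{j+1}},\frac1{n_j}\Big]\quad(j<d),\qquad q_d=\frac{y_d}{(2\gamma-1)n_d}\in\Big(0,\frac1{n_d}\Big].$$

So $1\ge q_0\ge\dots\ge q_d>0$, and there is a profile $P_y$ on $\{x_0,\dots,x_{d+1}\}$ with $\Pr(X>x_j)=q_j$. It satisfies $C(x_j)=c_j$. Also $\Pr(X>x_j)\le1/n_j\le\Pr(X\ge x_j)$, so (2) gives $K(n_j)=(1+y_j)x_j$.

The map $y\mapsto\sigma(P_y)$ is continuous. By Borsuk–Ulam, it agrees at two boundary points of the cube that are symmetric about its center. In some coordinate $j$, one of these points equals $2\gamma-1$ and the other equals 1. They give $P$ and $Q$. □

Part (a) is trivial for $m=R$. Otherwise apply Lemma 2 with $b=(R/m)^{1/(2d)}$ and $n_0=T/R$. Then $m'=\lfloor T/n_j\rfloor$ lies in $[m,R]$. Take $m'$ levels and $M$ agents. One uniformly random agent has profile $P$ on every level, and all other pairs have profile $Q$. Since $T/m'\ge n_j$, Lemma 1(c) gives

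$$OPT\ge(2m'-\sqrt{m'})\,\gamma x_j.$$

Until it runs the special agent, the scheduler behaves as if all profiles were $Q$. It therefore runs that agent with probability at most $T/M$. By Lemma 1(a) applied to the all-$Q$ problem, its expected score is at most

$$m'x_j+Tx_j/n_j+O(1/M)\le(2m'+1)x_j+O(1/M).$$

Let $M\to\infty$. Part (a) follows, since $\gamma=\cosh\ln b$ and $(2m-\sqrt m)/(2m+1)$ increases with $m$.

### Upper Bound

Let $\gamma=\cosh h$. We always have $n_+/n_-\le T/\varepsilon$. If $r\ge1$, then $r\ge\varepsilon T/(2N)$, so $n_+/n_-\le2N/\varepsilon^3$. If $r=0$, then $T<N/\varepsilon$, and the same bound holds. Thus $n_+/n_-\le2R/\varepsilon^3$, and the hypothesis of (b) gives $t_d\sinh h\ge n_+$.

**Lemma 3.** *For $n_-\le n\le n_+$, we have $K(n)\le\hat K(n)\le\gamma K(n)$.*

Proof: The first inequality follows from (2) and Cauchy–Schwarz. For the second, let $x$ attain the minimum in (2), and put $z=nC(x)$, $u_j=t_j/n$ and $\Delta_j=u_jz-x/u_j$. For every $j$,

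$$\hat K(n)^2\le(x^2+u_j^2z^2)(1+u_j^{-2})=(x+z)^2+\Delta_j^2.$$

As $K(n)=x+z$, it suffices to find $j$ with $|\Delta_j|\le(x+z)\sinh h$.

- If $\Delta_1\ge0$, then $\Delta_1\le u_1z\le z\sinh h$.
- If $\Delta_d\le0$, then $|\Delta_d|\le x/u_d\le x\sinh h$.
- Otherwise $x,z>0$ and $u_1<\sqrt{x/z}<u_d$. Some $u_j$ is within a factor $e^h$ of $\sqrt{x/z}$, and then $|\Delta_j|\le2\sqrt{xz}\sinh h\le(x+z)\sinh h$. □

To *clip* a profile, replace $g$ by 0 on $(1/n_-,1]$, and by its average $K(n_+)$ on $(0,1/n_+]$. A superscript $\circ$ refers to clipped profiles.

**Lemma 4.** $OPT^\circ\ge(1-\varepsilon)^2OPT$.

Proof: We make the two replacements in turn, using policies that see labels. Each replacement retains at least a $1-\varepsilon$ fraction of the optimum.

*Low scores.* Nothing changes if $n_-=1$, so assume $n_-=\varepsilon r$. Let $\theta_l=\max_ag_{a,l}(1/n_-)$. On each level, reserve $r$ runs for an agent attaining $\theta_l$. Even after the replacement, one of them scores at least $\theta_l$ with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$.

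At least $(1-\varepsilon)T$ runs remain. Simulate the $T$ rounds of the original optimal policy. Spend the remaining runs on a uniformly random subset of its rounds, and draw the labels of the other rounds privately. Condition on the simulated history, and let $S_l$ be its best score on $l$. If $S_l\le\theta_l$, the reserved runs match it with probability at least $1-\varepsilon$. If $S_l>\theta_l$, this score is unaffected by the replacement, and its round was really played with probability at least $1-\varepsilon$.

*High scores.* Take an optimal policy after the first replacement. Let $S$ be its score, with mean $OPT'$, and let $S^\circ$ be the clipped score of the same runs. Let $E_t$ be the event that round $t$ is $n_+$-lucky, and let $S^{(t)}$ be $S$ computed without round $t$.

If no $E_t$ occurs, then $S=S^\circ$. If $E_t$ is the first to occur, then $S\le S^{(t)}+X_t$ and $S^\circ\ge X_t^\circ$, where $X_t$ and $X_t^\circ$ are the two scores of round $t$. These have the same mean given $E_t$ and the past. Therefore

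$$E[S-S^\circ]\le\sum_{t=1}^T\Pr(E_t)\,E[S^{(t)}\mid E_t]\le\frac T{n_+}OPT'=\varepsilon\,OPT'.$$

The second inequality holds because, given $E_t$, the other rounds form a legal randomized policy. □

**Lemma 5.** *Suppose that two problems on the same pairs satisfy $C'\le C''$ for every pair. The policy given by (1) for the first problem earns at least $OPT'$ in the second.*

Proof: By induction, $V'_t$ is convex and nondecreasing. Hence so is $\varphi(z)=V'_{t-1}(x\vee ze_l)$, and we can write $\varphi(z)=\varphi(0)+\int(z-w)^+\nu(dw)$ for a measure $\nu$ on $[0,\infty)$. Thus $E\varphi(X'')\ge E\varphi(X')$. When the policy is run in the second problem, the expected value of $V'$ at the current time and state therefore never decreases. □

By Lemma 3 and (2), $\hat K(n)/\gamma\le x+nC(x)$ for $n\in[n_-,n_+]$, so $C^*\le C$. By Lemma 5, the scheduler earns at least $OPT^*$.

On the other hand, $\int_0^qg^\circ$ is linear for $q\le1/n_+$, constant for $q\ge1/n_-$, and equal to $qK(1/q)$ in between. So (2) and Lemma 3 give

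$$C^\circ(x)=\max_{n_-\le n\le n_+}\frac{(K(n)-x)^+}n\le\gamma\,C^*(x/\gamma).$$

The right side is the expected improvement curve of the surrogate with all scores multiplied by $\gamma$. Lemmas 4 and 5 now yield $\gamma\,OPT^*\ge OPT^\circ\ge(1-\varepsilon)^2OPT$, which proves (b). □

## Appendix B: Proof of Theorem 2

Put $c=OPT/(8T)$ and $c'=c/(256L^3)$. Draw the labels of all stages of all pairs in advance. Then every index $J_{k+1}$ is defined, and its only randomness comes from stage $k$ of its pair. Recall that $U_j=\min_x[2^{-j}x+C(x)]$ is nonincreasing in $j$, and note that $\hat U_j$ is the same quantity for the empirical distribution of a stage.

**Lemma 6.** *Let $0\le k\le L-2$.*

*(a) If $U_{k+1}\ge4c$, then $\Pr(J_{k+1}<\sqrt c)\le1/(4L)$.*

*(b) If $U_k<c'$, then $\Pr(J_{k+1}\ge\sqrt c)\le1/4$.*

Proof: Let $n=2^k$, and let $X_1,\dots,X_n$ be the scores of stage $k$, with labels $\omega_i$. We may assume that the profile is not identically zero, so that all $U_j$ are positive.

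(a) Put $\theta=cn/L^3$. If $J_{k+1}<\sqrt c$, then all $X_i$ are below $\theta$, and

$$\sum_{j\le k}\Big(\sqrt{\hat U_j}-\sqrt{U_j}\Big)>\sqrt{U_{k+1}}-\sqrt c\ge\sqrt c.$$

Let $x_j$ attain the minimum for $U_j$, and let $W_j=\frac1n\sum_i\min\{\theta,(X_i-x_j)^+\}$. Then $EW_j\le C(x_j)\le U_j$ and $\operatorname{Var}W_j\le\theta U_j/n$. When all $X_i$ are below $\theta$,

$$\hat U_j\le2^{-j}x_j+W_j\le U_j+|W_j-EW_j|.$$

So $J_{k+1}<\sqrt c$ implies that

$$Y=\sum_{j\le k}\frac{|W_j-EW_j|}{2\sqrt{U_j}}>\sqrt c.$$

Minkowski's inequality gives $EY^2\le L^2\theta/(4n)=c/(4L)$, and Markov's inequality finishes (a).

(b) Now put $\theta=K(n)=nU_k$. The minimizer for $K(n)$ in (2) is at most $\theta$, so $C(\theta)\le U_k$. Fix $j\le k$, let $q=2^{-j}$, and define

$$B=\frac1n\sum_i\mathbf 1[\omega_i\le q],\qquad W=\frac1n\sum_i\min(X_i,\theta)\,\mathbf 1[\omega_i\le q].$$

Then $U_j-U_k\le EW\le U_j$, $\operatorname{Var}W\le U_jU_k$, and $\operatorname{Var}B\le q/n$. Taking up to $nq$ of the best scores among those with label at most $q$ shows that $\hat U_j\ge W\min(1,q/B)$. Consequently,

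$$E(U_j-\hat U_j)^+\le E|U_j-W|+U_j\frac{E|B-q|}q\le U_k+\sqrt{U_jU_k}+\frac{U_j}{\sqrt{nq}}\le3\sqrt{U_jU_k}.$$

The last step uses $U_j/(nq)=K(2^j)/n\le U_k$. Dividing by $\sqrt{U_j}$ gives $E(\sqrt{U_j}-\sqrt{\hat U_j})^+\le3\sqrt{U_k}$.

Each term of $\Phi$ with $j>k$ is at most $\sqrt{U_k}$, and $E\hat U_k\le U_k$ by Lemma 1(a). Hence

$$EJ_{k+1}\le(3L+L^{3/2})\sqrt{U_k}\le4L^{3/2}\sqrt{c'}=\sqrt c/4.$$

Since $J_{k+1}\ge0$, Markov's inequality finishes (b). □

Call stage $k$ of a pair, and each run in it, *urgent* if $J_0,\dots,J_k\ge\sqrt c$. The scheduler plays no other stage while a kept pair has an urgent stage left. Let $Z$ be the total number of urgent runs of the kept pairs, ignoring the time limit. Exactly $\min(Z,T)$ urgent runs are played.

**Case 1: $\Pr(Z\ge T/2)\ge1/2$.** In expectation at least $T/4$ urgent runs are played. A pair with $U_0<c'$ has none, since $J_0\le L\sqrt{U_0}<\sqrt c$.

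For any other pair, let $k\le L-1$ be maximal with $U_k\ge c'$, and let "lucky" mean $2^k$-lucky. Among its played urgent runs, let $F$ count those not preceded by a lucky run of the pair, and let $H$ count the rest. Let $D$ be the event that one of its played urgent runs is lucky. Then $\Pr(D)=2^{-k}EF$, and $H=0$ outside $D$.

Condition on $D$ and on $F$. The first lucky run is the pair's run number $F$, so it lies in a stage $i$ with $2^i\le F$. The labels of later stages are independent of this conditioning. Put $p=\max(i,k)$. The stages up to $p+1$ contain fewer than $2^{p+2}$ runs. For $t\ge1$, stage $p+1+t$, if it exists, is urgent with probability at most $4^{-t}$, by Lemma 6(b) applied to stages $p+1,\dots,p+t$. Thus

$$E[H\mid D,F]\le2^{p+2}+\sum_{t\ge1}2^{p+1+t}4^{-t}=6\cdot2^p\le6(F+2^k).$$

It follows that $EH\le12\,EF$, so the sum of $EF$ over all pairs is at least $T/52$. By Lemma 1(b), each pair's best score has mean at least $c'EF$. A level has at most $s$ kept pairs, so the expected final score is at least

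$$\frac{c'T}{52s}\ge\frac{OPT}{2^{17}sL^3}.$$

**Case 2: $\Pr(Z<T/2)>1/2$.** For a pair with $U_0\ge4c$, let $k\le L-1$ be maximal with $U_k\ge4c$, and call $K(2^k)$ the pair's *worth*. Other pairs have worth 0. Let $w_l$ be the largest worth on level $l$.

We claim that $\sum_lw_l\ge OPT/4$. If some pair has $k=L-1$, its worth alone is at least $4c\,2^{L-1}\ge2cT=OPT/4$. Otherwise every pair on level $l$ has $C(2w_l)\le4c$. For a pair with $U_0<4c$ this is immediate. For the others, the minimizer for $K(2^{k+1})$ in (2) is at most $K(2^{k+1})\le2w_l$, so $C(2w_l)\le U_{k+1}<4c$. Lemma 1(a) then gives $OPT\le2\sum_lw_l+4cT$, which proves the claim.

Fix a level with $w_l>0$, and a pair attaining this worth, with its value of $k$. The following three events are independent.

1. The pair is kept. This has probability at least $1/s$.
2. The pairs kept for all other (level, group) combinations have fewer than $T/2$ urgent runs in total. This has probability at least $1/2$.
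3. The pair's stages $0,\dots,k$ are urgent, and none of its first $\lfloor2^k/4\rfloor$ runs is $2^k$-lucky. Since $J_0\ge\sqrt{U_0}\ge\sqrt c$, Lemma 6(a) and a union bound give probability at least $1/2$.

When all three occur, the pair is run at least $\min(2^k,T/2)\ge2^k/2$ times, so the count $F$ of Lemma 1(b) is at least $2^k/4$. The expected score on the level is therefore at least $\frac1{4s}\cdot\frac{2^k}4U_k=w_l/(16s)$. Summing over levels gives at least $OPT/(64s)$. □

## Appendix C: Proofs of Theorems 3 and 4

### Proof of Theorem 3

For $n\in[T/R,T]$ and $v>0$, let $D(n,v)$ be the profile that scores $v$ with probability $1/n$, and 0 otherwise.

Suppose that $P=D(n,v)$ and $Q=D(n',v')$ have the same summary. Take $m=\lceil T/n\rceil\le R$ levels. Independently on each level, give $P$ to one uniformly random agent, and $Q$ to the other $M-1$. Lemma 1(c) gives $OPT\ge vT/(2n)$.

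The $Q$-pairs contribute at most $v'\min(m,T/n')\le2v'T/\max(n,n')$ to the scheduler's expected score.

To bound the contribution of the $P$-pairs, say that a pair is *touched* at its first run with label at most $1/\min(n,n')$. An untouched pair has shown only zeros, whichever profile it has. So, given the history of scores and touches, an untouched $P$-pair is uniformly distributed among the untouched pairs of its level. Each of the first $\lceil M/2\rceil$ touches on a level thus finds it with probability at most $2/M$. If level $l$ has $\tau_l$ touches, its $P$-pair is touched with probability at most

$$2E\tau_l/M+\Pr(\tau_l>M/2)\le4E\tau_l/M.$$

Since $\sum_lE\tau_l\le T/\min(n,n')$, the scheduler's expected score divided by $OPT$ is at most

$$\frac8M\max\Big(1,\frac n{n'}\Big)+\frac{4v'}v\min\Big(1,\frac n{n'}\Big).\tag{6}$$

Put $w=M^{k/(2k+2)}\le\sqrt M$. Write $D(n,v)\succ D(n',v')$ if

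$$n\le\sqrt M\,n'\qquad\text{and}\qquad v\ge wv'\min(1,n/n').$$

For such profiles, (6) is at most $12/w$. It remains to find $P\succ Q$ with $\sigma(P)=\sigma(Q)$.

The parameters $(n,n',v',v)$ satisfying these conditions form the region above the graph of a continuous function on a convex set, so they form a connected set. If $\sigma(P)-\sigma(Q)$ never vanishes on this set, it has constant sign there. But the profiles $P_i=D(M^{i/2}T/R,\,w^i)$, for $0\le i\le k$, satisfy

$$P_0\succ P_k\succ P_{k-1}\succ\dots\succ P_0,$$

where the first relation holds because $w^{k+1}=M^{k/2}$. The differences of $\sigma$ around this cycle sum to zero, a contradiction. □

### Proof of Theorem 4

(a) Assume $R>1$. Apply Lemma 2 with $b=R^{2/(4d+1)}$ and $n_0=T/b^{2d}$. Let $m=\lfloor T/n_j\rfloor\ge1$ and $p=\lfloor\sqrt b\rfloor$, so that $mp\le b^{2d+1/2}=R$. Take $mp$ levels. Give $P$ to a uniformly random set of $m$ of them, and $Q$ to the rest. Lemma 1(c) gives $OPT\ge m\gamma x_j\ge mbx_j/2$.

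A linear scheduler spends at most $T/p$ runs on the $P$-levels in expectation. We have $T/n_j<2m$ and $2\gamma-1\le b$. By Lemma 1(a) with all thresholds equal to $x_j$, the expected score is at most

$$mx_j\,(p+2+2b/p)\le7\sqrt b\,mx_j.$$

The loss is thus at least $\sqrt b/14$.

(b) Let $m=\min(N,\lfloor T^{1/5}\rfloor)$. We may assume $m\ge2$, so that $\rho=m^2/T\le1/8$. Let $Q$ be uniform on $\{0,1\}$. Let $P$ score 1 with probability $1/2-\rho$, score $\rho/\eta$ with probability $\eta$, and score 0 otherwise. Both have mean $1/2$. For small $\eta$, we have $\mathrm{KL}(Q\|P)\le4\rho^2$.

Give $P$ to one of $m$ levels, chosen uniformly, and $Q$ to the others. Playing only the $P$-level earns at least $(\rho/\eta)(1-(1-\eta)^T)$, which tends to $\rho T=m^2$ as $\eta\to0$.

Let $t_l$ be the scheduler's expected number of runs on level $l$ when all profiles are $Q$. By the chain rule and Pinsker's inequality, this expectation is at most $t_l+T\rho\sqrt{2t_l}$ when level $l$ has profile $P$. Averaging over $l$, the expected number of runs on the $P$-level is at most

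$$T/m+T\rho\sqrt{2T/m}\le(1+\sqrt2)\,T/m,$$

where we used $T\ge m^5$. Since $C_Q(1)=0$ and $C_P(1)\le\rho$, Lemma 1(a) bounds the expected score by $(2+\sqrt2)m$. For small $\eta$, the loss is therefore at least $m/4$. □
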